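# Matching Exogenous Variables by Using Mutual Information: The Graphs on Which It Works

Claude

*Autonomous unpublished manuscript*

## Abstract

The EEMBI algorithm of Dong and Gao pairs exogenous variables with endogenous variables by maximizing a sum of mutual informations, under the constraint that no term is zero. In an acyclic model the constraint alone fixes the answer. Estimates need not be exactly zero, however, and then the maximization has to do the work. In this paper we determine when it succeeds.

For linear models, with or without feedback, we give a complete classification by forbidden subgraphs. With symmetric log-concave noise, the only obstruction is a pair of paths with common endpoints and opposite signs. Skewed log-concave noise also excludes negative feedback. Arbitrary noise leaves only multitrees. An isolated cycle of length two is always allowed.

The main tools are a data processing inequality that needs no Markov chain and a path product inequality for signed graphs. For discrete data we classify networks of noisy gates and find the exact worst case of the matching score. Finally, conditioning on Markov blankets repairs the rule on every acyclic graph.

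## 1 Introduction

Causal structure learning recovers a graph of causal relations from data. Many methods assume a Structural Causal Model (SCM), in which each endogenous variable $x_i$ is a function of its parents and of its own exogenous variable $e_i$. Independent Component Analysis (ICA) can sometimes recover the exogenous variables, but it returns them without labels. They must be matched with the endogenous variables before a graph can be read off.

LiNGAM (Shimizu et al., 2006) does this by permuting the demixing matrix so that its diagonal avoids zeros. With feedback, several permutations qualify, and Lacerda et al. (2008) keep the stable ones; see Madaleno et al. (2026) for recent work on this ambiguity. Dong and Gao (2023) introduced a different rule in their EEMBI algorithm. It gives $e_i$ to $x_{\pi(i)}$, where the permutation $\pi$ maximizes

$$\sum_{i=1}^n I(x_{\pi(i)};e_i) \tag{1}$$

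subject to $I(x_{\pi(i)};e_i)\neq0$ for all $i$. This rule needs no matrix. It uses only pairwise distributions, and it is unaffected by invertible distortions of the individual variables.

Dong and Gao show that information decreases along a trail when no other trail joins the two nodes. They note that $I(x_i;e_i)\ge I(x_j;e_i)$ may fail otherwise, and they use the constraint to cover that case. In fact, in an acyclic model every wrong permutation has a zero term, so the constraint leaves nothing to maximize. If the estimated terms are never exactly zero, the constraint is inactive and only the objective matters. The constraint also gives no help inside a feedback cycle. We therefore ask: **on which graphs does maximizing (1), with no constraint, return the true matching?**

Our answer has four parts.

1. We prove that $I(e;y)\le I(e;x)$ whenever $e$ and $y$ are positively related, but negatively related given $x$, in the precise sense of **Theorem 6**.
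2. For three classes of noise, we find exactly the signed graphs on which the rule is correct for all linear models (**Theorem 11**). This is the main result.
3. We do the same for networks of noisy OR and AND gates. For general discrete models, a wrong matching can outscore the true one by a factor of $2^{n-3}+1$, and by no more.
4. We modify the score so that it is correct on every Directed Acyclic Graph (DAG).

The closest results we know concern second moments. In root cause analysis, Li et al. (2024) compare standardized effects in acyclic linear models and obtain sufficient conditions of tree and sign type. Our conditions are necessary and sufficient, allow feedback, and cover the non-Gaussian noise that ICA requires. Suzuki (2026) also optimizes mutual information over permutations, but his criterion is the dependence among residuals.

Section 2 collects the definitions. Section 3 gives the information inequality, and Section 4 applies it to matching. Section 5 works through an example, and Section 6 concludes. All proofs are in Appendix A.

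**Notation:** Vectors and matrices are bold, and $|\mathbf B|$ is the matrix of absolute values of the entries of $\mathbf B$. We write $\rho$ for spectral radius, $H$ for entropy, $h$ for differential entropy and $D$ for relative entropy. Logarithms are natural. The parents of $x_i$ are $Pa_i$. Its Markov blanket $MB_i$ consists of its parents, children and spouses.

## 2 Preliminaries

This section describes the graphs, the models and the facts about log-concavity that we use.

### 2.1 Signed Graphs

A signed graph $\mathcal G$ is a directed graph on the nodes $1,\dots,n$, without self-loops, whose edges carry signs. It may contain cycles. Paths and cycles are directed and do not revisit nodes. Their sign is the product of the signs of their edges.

**Definition 1.** A *feed-forward loop* is a pair of different paths that share their first and last nodes and no others. It is *coherent* if the two paths have the same sign, and *incoherent* otherwise. A cycle of length two is an *isolated 2-cycle* if no other edge touches its nodes.

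The terms for feed-forward loops are adapted from Mangan and Alon (2003).

**Lemma 2.** *If two different paths have the same first and last nodes, then $\mathcal G$ contains a feed-forward loop. If they have opposite signs, it contains an incoherent one.*

Thus a DAG without feed-forward loops has at most one path between any two nodes. Such a graph is called a *multitree*. It may still have many trails between two nodes.

### 2.2 Structural Causal Model

An SCM consists of equations $x_i=f_i(Pa_i,e_i)$ with independent exogenous variables $e_1,\dots,e_n$, which we also call the noise.

**Definition 3.** A *linear model* on $\mathcal G$ is an SCM $\mathbf x=\mathbf B\mathbf x+\mathbf e$ such that

1. $B_{ji}\ne0$ exactly when $i\to j$ is an edge, and $B_{ji}$ has the sign of that edge;
2. $\rho(|\mathbf B|)<1$;
3. each $e_i$ has a density, finite variance and finite differential entropy.

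We write $\mathbf A=(\mathbf I-\mathbf B)^{-1}$, so that $\mathbf x=\mathbf A\mathbf e$.

Condition 2 holds automatically on a DAG. With feedback, it singles out the true model among those obtained by solving the equations for other variables. Indeed, any such rewriting reverses a cycle and inverts its gain, the product of its coefficients.

**Definition 4.** The *margin* of a permutation $\pi$ is

$$\Delta(\pi)=\sum_{i:\ \pi(i)\ne i}\big[I(x_i;e_i)-I(x_{\pi(i)};e_i)\big].$$

An SCM is *matchable* if $\Delta(\pi)>0$ for every $\pi$ other than the identity.

When all terms are finite, this says that the identity is the unique maximizer of (1). We omit fixed points because $I(x_i;e_i)=\infty$ at a continuous node without parents. Throughout, we assume $I(x_j;e_i)<\infty$ for $j\neq i$. This always holds in linear and in finite-valued models. We write $\Delta_{ij}$ for the margin of the transposition of $i$ and $j$.

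### 2.3 Log-Concavity

Gaussian, Laplace, logistic and uniform laws have symmetric log-concave densities. The exponential law is log-concave and skewed. Log-concave laws have finite variance and entropy, and they are closed under scaling and independent sums.

A pair $(e,y)$ is *totally positive* if it has a density $r$ with respect to the product of its marginals such that

$$r(s,t)\,r(s',t')\ge r(s,t')\,r(s',t)\qquad\text{for }s<s',\ t<t'.$$

This holds if $y=e+z$ with $z$ log-concave and independent of $e$. For two-valued variables it means nonnegative covariance.

**Theorem 5 (Efron, 1965).** *Let $z_1,\dots,z_m$ be independent with log-concave densities, and let $\Phi$ be bounded, measurable and nondecreasing in each argument. Then $E[\Phi(z_1,\dots,z_m)\mid\sum_k z_k=s]$ is nondecreasing in $s$.*

## 3 Improved Data Processing Inequality

The data processing inequality gives $I(e;y)\le I(e;x)$ when $e\perp\!\!\!\perp y\mid x$. In a feed-forward loop this independence fails, because conditioning on $x_i$ opens the V-structure formed by $e_i$, $x_i$ and a parent of $x_i$.

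The dependence created in this way often has a known sign. Given $x_i$, a larger $e_i$ suggests a smaller contribution from the parents. This is the effect called explaining away (Wellman and Henrion, 1993). The next theorem shows that this sign can replace conditional independence.

**Theorem 6.** *Let $e,x,y$ be real random variables such that*

1. *$(e,y)$ is totally positive;*
2. *on a set of pairs $(x,e)$ of probability one, $P(y>t\mid x,e)$ is nonincreasing in $e$ for every $t$.*

*Then $I(e;y)\le I(e;x)$. If $I(e;y)$ is finite, equality requires $e\perp\!\!\!\perp y\mid x$.*

*Proof.* See **Appendix A**.

The proof uses the rearrangement idea behind the concordance order (Tchen, 1980). Combining **Theorem 5** and **Theorem 6** gives the form we need for linear models.

**Corollary 7.** *Let $e,z_1,\dots,z_m$ be independent with log-concave densities, and let $\theta_k\in[0,1]$. Then*

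$$I\Big(e;\ e+\sum_k z_k\Big)\le I\Big(e;\ e+\sum_k\theta_kz_k\Big).$$

*If the $z_k$ are symmetric, we may take $\theta_k\in[-1,1]$. In both cases the inequality is strict if $0<|\theta_k|<1$ for some $k$.*

For $\theta_k\in\{0,1\}$ this is the submodularity of the entropy of sums, which needs no log-concavity (Madiman, 2008). The corollary is also closely related to Lehmann's (1988) comparison of log-concave location experiments, and to the study of information costs that respect his order (Cheng and Kim, 2024).

## 4 Matching of Exogenous Variables

In this section we first treat two kinds of graphs that need no assumption on the shape of the noise. We then classify linear models, turn to discrete models, and repair the score.

### 4.1 Multitrees and Single Cycles

The first statement extends the single-trail argument of Dong and Gao.

**Theorem 8.** *On a multitree, every SCM with $I(x_i;e_i)>0$ for all $i$ is matchable.*

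On a single cycle, giving each $e_i$ to $x_{i-1}$ amounts to reading the cycle backwards. The margin against this reading can be computed exactly.

**Theorem 9.** *Let $x_i=f_i(x_{i-1},e_i)$, with indices modulo $n$, where each $f_i(\cdot,e_i)$ is a $C^1$ diffeomorphism of $\mathbb R$ with derivative $f_i'$. Suppose that $h(x_i)$, $h(x_{i-1}\mid e_i)$ and $E\log|f_i'(x_{i-1},e_i)|$ are finite. Then*

$$\sum_i I(x_i;e_i)-\sum_i I(x_{i-1};e_i)=-E\log\Big|\prod_i f_i'(x_{i-1},e_i)\Big|.$$

*Proof.* See **Appendix A** for both theorems.

So the score prefers the reading in which the cycle contracts on average. In a linear cycle with gain $g$, the margin is $-\log|g|$ for every noise law. Similar entropy calculations underlie the information-theoretic forms of Bode's formula (Martins and Dahleh, 2008).

### 4.2 Classification of Linear Models

To apply **Corollary 7**, we must compare the rows of $\mathbf A$.

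**Theorem 10.** *Let $\mathcal G$ have no incoherent feed-forward loop, and consider a linear model on $\mathcal G$. Then $A_{jk}\neq0$ exactly when $j=k$ or there is a path from $k$ to $j$. For all $j,k\neq i$ there is $\theta\in[-1,1]$ with*

$$A_{ji}A_{ik}=\theta\,A_{ii}A_{jk}.$$

*If $k=j$, then $|\theta|<1$. If $\mathcal G$ has no negative cycle, we may take $\theta\ge0$.*

*Proof.* See **Appendix A**.

For $\mathbf B\ge0$ this is the path product property of inverse M-matrices (Johnson and Smith, 1999). With negative feedback the walks from $k$ to $j$ have both signs, so our proof works with paths instead. We can now state the main result.

**Theorem 11.** *Let $\mathcal G$ be a signed graph. In each row of the table, all linear models on $\mathcal G$ with noise of the given class are matchable if and only if $\mathcal G$ satisfies the given condition.*

| | Noise | Condition on $\mathcal G$ |
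|---|---|---|
| (a) | symmetric log-concave | no incoherent feed-forward loop |
| (b) | log-concave | no incoherent feed-forward loop, and every negative cycle is an isolated 2-cycle |
| (c) | arbitrary | no feed-forward loop, and every cycle is an isolated 2-cycle |

*If the condition fails, there are noise laws in the class for which a transposition has negative margin on a nonempty open set of coefficients. If $\mathcal G$ has an incoherent feed-forward loop, this happens for every choice of noise laws.*

*Proof.* See **Appendix A**.

The failures occur on open sets, so they do not depend on exact cancellation. Given the exogenous variables, an implementation whose estimates are consistent and never exactly zero will mismatch such a model with probability tending to one.

Together with **Theorem 8**, part (c) settles the nonparametric acyclic case.

**Corollary 12.** *All SCMs on a DAG that satisfy $I(x_i;e_i)>0$ for every $i$ are matchable if and only if the DAG is a multitree.*

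### 4.3 Discrete Models

On discrete data EEMBI uses binary exogenous variables. A *gate model* on a signed DAG has binary variables and equations

$$x_i=e_i\vee z_i\quad\text{or}\quad x_i=e_i\wedge z_i,\qquad z_i=\mathbf 1\{\xi_i+p_i(Pa_i)>1\}.$$

Here the $\xi_i$ are uniform on $[0,1]$, all the $e_i$ and $\xi_i$ are independent, and no $e_i$ or $x_i$ is constant. The function $p_i$ takes values in $[0,1]$. It is nondecreasing along positive edges and nonincreasing along negative edges. A leaky noisy-OR network is an example, with $e_i$ as the leak. The variables to be matched are the $e_i$.

**Theorem 13.** *All gate models on a signed DAG are matchable if and only if it has no incoherent feed-forward loop.*

For unrestricted discrete models, the true matching can be very far from optimal.

**Theorem 14.** *In an acyclic SCM with $n\ge3$ finite-valued endogenous variables, every permutation satisfies*

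$$\sum_i I(x_{\pi(i)};e_i)\le(2^{n-3}+1)\sum_i I(x_i;e_i).$$

*The constant is attained for every $n$.*

*Proof.* See **Appendix A** for both theorems.

### 4.4 Matching with Markov Blankets

EEMBI finds the endogenous Markov blankets before it matches. Using them in the score removes the obstructions on every DAG. Let $q_j$ be a finite-valued function, such as the identity for discrete data or a threshold for continuous data, and put

$$K_{ji}=I\big(q_j(x_j);e_i\mid MB_j\big),\qquad \gamma=\min_j H\big(q_j(x_j)\mid MB_j\big).$$

**Theorem 15.** *In every acyclic SCM, each permutation $\pi$ other than the identity satisfies $\sum_iK_{ii}-\sum_iK_{\pi(i),i}\ge\gamma$.*

*Proof.* See **Appendix A**.

> **Algorithm 1: Blanket Matching**
>
> **Input:** data, unlabeled exogenous variables, $MB_1,\dots,MB_n$.
>
> 1. Estimate $K_{ji}$ for all pairs.
> 2. Find the assignment $\pi$ that maximizes the estimated $\sum_iK_{\pi(i),i}$.
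>
> **Output:** $\pi$.

Given the true blankets and exogenous variables, **Algorithm 1** is correct whenever all estimation errors are below $\gamma/(2n)$. It needs no test for zero. Like the original step, it uses $n^2$ estimates and one assignment problem of cost $O(n^3)$. The price is that the estimates are conditional.

## 5 Example

We illustrate the classification with an exact calculation. Let the $e_i$ be standard Gaussian, and let

$$x_1=e_1,\qquad x_2=2x_1+e_2,\qquad x_3=x_1+e_3,\qquad x_4=3x_2\pm4x_3+e_4.$$

A Gaussian pair with correlation $c$ has mutual information $-\frac12\log(1-c^2)$. This gives the following margins.

| Sign | Feed-forward loop | $\Delta_{24}$ | $\Delta_{34}$ |
|---|---|---|---|
| $+$ | coherent | $\frac12\log\frac{117}{100}>0$ | $\frac12\log\frac{44}{25}>0$ |
| $-$ | incoherent | $\frac12\log\frac{105}{116}<0$ | $\frac12\log\frac{28}{29}<0$ |

With the minus sign, the best permutation exchanges $e_2$ and $e_4$. By **Lemma 16** in the appendix, this remains true if a small Laplace variable is added to each $e_i$, which makes the model identifiable by ICA.

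The error carries over to the graph. The Markov blankets of $e_2$ and $e_4$ are $\{x_1,x_2\}$ and $\{x_2,x_3,x_4\}$. Intersecting them with $MB_4$ and $MB_2$ gives $x_4$ the parent $x_2$, and gives $x_2$ the parents $x_3$ and $x_4$. Two of the four true adjacencies are lost, and a false one appears.

## 6 Conclusion

We have determined when total mutual information identifies the true matching. For linear models with log-concave noise and for gate models, the answer depends on the signs of paths and cycles. For arbitrary acyclic mechanisms the graph must be a multitree. Conditioning on Markov blankets removes these restrictions on DAGs.

Our results concern population quantities, and they assume that the exogenous variables have been generated correctly. We have not treated cyclic models with $\rho(\mathbf B)<1\le\rho(|\mathbf B|)$. It would also be useful to find further nonlinear families that satisfy the hypotheses of **Theorem 6**.

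## Appendix A. Proof

**Proof of Lemma 2.** Let $P$ and $P'$ run from $a$ to $j$. Let $u$ be the first node of $P'$ after $a$ that lies on $P$. The segments of $P$ and $P'$ from $a$ to $u$ share only their endpoints. If they differ, they form a feed-forward loop. Otherwise the shorter segments from $u$ to $j$ differ, and we use induction on the length.

Now suppose that $P$ and $P'$ have opposite signs. If the first segments have opposite signs, they form an incoherent loop. Otherwise the remaining segments have opposite signs, and induction applies again. ∎

**Proof of Theorem 6.** We may assume $I(e;x)<\infty$. Let $q(x,e,\cdot)$ be the conditional quantile function of $y$. By hypothesis 2 it is nonincreasing in $e$.

Draw $x$, then draw $e$ and $e'$ independently from the conditional law of $e$ given $x$. Let $u$ be uniform on $(0,1)$ and independent of these variables, and put

$$y=q(x,e,u),\qquad y'=q(x,e',u).$$

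The triple $(e,x,y)$ has its original law, and $(e-e')(y-y')\le0$ almost surely. The pairs $(e,y)$ and $(e',y')$ have a common law $\mu$. The pairs $(e,y')$ and $(e',y)$ have a common law $\mu'$ with the same marginals as $\mu$.

Since $e\perp\!\!\!\perp y'\mid x$, we have $I(e;y')\le I(e;x)<\infty$. Hence $\mu'$ has a density $r'$ with respect to the product of the marginals. Total positivity gives

$$\log r(e,y')+\log r(e',y)\ge\log r(e,y)+\log r(e',y').$$

The terms on the right have integrable negative parts. Those on the left have integrable positive parts, because $\log r\le\log r'+r/r'$ and $E_{\mu'}[r/r']\le1$. Taking expectations yields $E_{\mu'}\log r\ge I(e;y)$. Therefore

$$I(e;x)\ge I(e;y')=D(\mu'\|\mu)+E_{\mu'}\log r\ge D(\mu'\|\mu)+I(e;y).$$

If equality holds in the theorem, then $\mu'=\mu$. The variable $(\arctan e-\arctan e')(\arctan y-\arctan y')$ is then nonpositive with mean zero. So almost surely $e=e'$ or $y=y'$, and the first implies the second. Hence $y=y'$ and $e\perp\!\!\!\perp y\mid x$. ∎

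**Proof of Corollary 7.** For symmetric $z_k$, replacing $\theta_k$ by $|\theta_k|$ does not change the right side. So assume $\theta_k\in[0,1]$. If all $\theta_k$ vanish, the right side is infinite. Otherwise put

$$S=\sum_k\theta_kz_k,\qquad T=\sum_k(1-\theta_k)z_k,\qquad x=e+S,\qquad y=x+T.$$

The pair $(e,y)$ is totally positive because $\sum_kz_k$ is log-concave. Also $I(e;y)=h(y)-h(\sum_kz_k)$ is finite.

The conditional probability of $T>t$, given the variables $\theta_kz_k$ with $\theta_k>0$, is nondecreasing in each of them. By **Theorem 5**, $P(T>t\mid S=s)$ is nondecreasing in $s$. Since $e$ is independent of $(S,T)$, the law of $T$ given $(x,e)$ is its law given $S=x-e$. So hypothesis 2 of **Theorem 6** holds, and the inequality follows.

If equality holds, then $e\perp\!\!\!\perp y\mid x$. Hence $m(S)=E[T\mid S]=E[T\mid x,e]$ is a function of $x$. Let $J$ and $J'$ be the interiors of the supports of $S$ and $e$. For almost every $x$, the function $m$ is almost everywhere constant on $J\cap(x-J')$. These open intervals cover the interval $J$, so $m$ is almost everywhere constant on $J$. Thus

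$$0=\operatorname{Cov}(S,T)=\sum_k\theta_k(1-\theta_k)\operatorname{Var}z_k,$$

which is impossible if some $\theta_k\in(0,1)$. ∎

**Proof of Theorem 8.** If $j\neq i$ is not a descendant of $i$, then $I(x_j;e_i)=0$.

Suppose that $j$ is a descendant. Substitute the equations backwards from $x_j$, stopping at $x_i$. This expresses $x_j$ through $x_i$ and those $e_k$ for which $k=j$ or some path from $k$ to $j$ avoids $i$. No such $k$ is an ancestor of $i$, since that would give a cycle or two paths from $k$ to $j$. So these $e_k$ are jointly independent of $(e_i,x_i)$, and data processing gives $I(x_j;e_i)\le I(x_i;e_i)$.

Every term of $\Delta(\pi)$ is therefore nonnegative. Let $i$ be the last index moved by $\pi$ in a topological order. Then $\pi(i)$ is not a descendant of $i$, so its term is $I(x_i;e_i)>0$. ∎

**Proof of Theorem 9.** Changing variables for fixed $e_i$ gives

$$h(x_i\mid e_i)=h(x_{i-1}\mid e_i)+E\log|f_i'|.$$

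Hence $I(x_i;e_i)-I(x_{i-1};e_i)=h(x_i)-h(x_{i-1})-E\log|f_i'|$. The entropies cancel when we sum around the cycle. ∎

**Proof of Theorem 10.** For a set of nodes $U$, let $d(U)$ be the determinant of $\mathbf I-\mathbf B$ with the rows and columns in $U$ removed. The empty determinant is 1. Every principal submatrix of $t\mathbf B$, $0\le t\le1$, has spectral radius below 1. Continuity in $t$ therefore gives $d(U)>0$.

Let $b(P)$ be the product of the coefficients on a path $P$. Mason's (1956) formula states that

$$A_{jk}=\sum_{P:\,k\to j}w_P,\qquad w_P=b(P)\,\frac{d(P)}{d(\emptyset)}. \tag{2}$$

For $k=j$ the only path is the single node, with $b(P)=1$. In particular, $A_{jj}>0$ in every linear model. By **Lemma 2**, all the $w_P$ in (2) have the same sign. This proves the first claim.

For $U\not\ni i$, let $g_U$ be the total weight of the walks that leave $i$, avoid $U$, and end at their first return to $i$. The Schur complement formula and the Neumann series give

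$$d(U)=(1-g_U)\,d(U\cup\{i\}). \tag{3}$$

Apply (3) to $|\mathbf B|$ with $U=\emptyset$. It shows that the absolute weights of all first-return walks sum to less than 1. Splitting these walks according to whether they meet $U$, we obtain

$$|g_\emptyset-g_U|+|g_U|<1. \tag{4}$$

Let $\mathbf R$ be the inverse of $\mathbf I-\mathbf B$ with row and column $i$ removed. Block inversion gives $A_{ji}A_{ik}/A_{ii}=A_{jk}-R_{jk}$. Applying (2) to the graph without $i$, and then (3), gives

$$R_{jk}=\sum_{P\not\ni i}b(P)\frac{d(P\cup\{i\})}{d(\{i\})}=\sum_{P\not\ni i}w_P\,\frac{1-g_\emptyset}{1-g_P}.$$

Consequently

$$\frac{A_{ji}A_{ik}}{A_{ii}}=\sum_P\theta_Pw_P,\qquad \theta_P=\begin{cases}1,& i\in P,\\[2pt] \dfrac{g_\emptyset-g_P}{1-g_P},& i\notin P.\end{cases}$$

By (4), $|\theta_P|<1$ when $i\notin P$. If there is no negative cycle, every closed walk has positive weight, so $\theta_P\ge0$.

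Take $\theta$ to be the average of the $\theta_P$ with weights $|w_P|$, or $\theta=0$ if there is no path. For $k=j$ the only path avoids $i$, so $|\theta|<1$. ∎

The next proof needs a standard continuity property.

**Lemma 16.** *If $e_1,\dots,e_n$ are independent, with finite variances and finite differential entropies, then $h(\mathbf a^\top\mathbf e)$ is finite and continuous on $\mathbf a\ne0$.*

*Proof.* Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence. Let $N$ be the Gaussian with the mean and variance of $\mathbf a^\top\mathbf e$, and suppose that $a_1\neq0$. Then

$$h(\mathbf a^\top\mathbf e)=h(N)-D(\mathbf a^\top\mathbf e\,\|\,N)=h(e_1)+\log|a_1|+I(\mathbf a^\top\mathbf e;e_2,\dots,e_n).$$

The first expression is upper semicontinuous and less than $\infty$. The second is lower semicontinuous and greater than $-\infty$. ∎

**Proof of Theorem 11.**

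*Sufficiency.* Since $A_{ii}>0$, the variables $x_i$ and $e_i$ are correlated, so $I(x_i;e_i)>0$.

It suffices to treat each connected component $C$ separately. To see this, keep the assignments of $\pi$ that stay inside $C$ and complete them to a permutation $\pi_C$ of $C$. An index sent outside $C$ contributes the full amount $I(x_i;e_i)$ to the margin. So the terms of $\Delta(\pi)$ with $i\in C$ sum to at least $\Delta(\pi_C)$. Their sum is also positive if $\pi_C$ is the identity while $\pi$ moves an index of $C$.

An isolated 2-cycle has gain $|g|<1$, so it is matchable by **Theorem 9**. In case (c), every other component is a multitree, and **Theorem 8** applies.

In cases (a) and (b), consider any other component, and let $j\ne i$. If $A_{ji}=0$, then $I(x_j;e_i)=0<I(x_i;e_i)$. Otherwise put $z_k=(A_{jk}/A_{ji})e_k$ for those $k\neq i$ with $A_{jk}\ne0$. By **Theorem 10**,

$$\frac{x_j}{A_{ji}}=e_i+\sum_kz_k,\qquad\frac{x_i}{A_{ii}}=e_i+\sum_k\theta_kz_k,$$

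where $|\theta_k|\le1$ and $|\theta_j|<1$. In case (b) we also have $\theta_k\ge0$. So **Corollary 7** gives $I(x_j;e_i)\le I(x_i;e_i)$. The inequality is strict if $A_{ij}\ne0$, because then $\theta_j\ne0$.

All terms of $\Delta(\pi)$ are thus nonnegative. Take a nontrivial cycle of the permutation $\pi$. If $A_{\pi(i),i}=0$ for one of its indices, that term is positive. Otherwise each of its indices has a path to the next. Then there is also a path from $\pi(i)$ back to $i$, so $A_{i,\pi(i)}\ne0$ and the term is again positive.

*Necessity.* The margin of a transposition is

$$\Delta_{ij}=h(x_j\mid e_i)+h(x_i\mid e_j)-h(x_i\mid e_i)-h(x_j\mid e_j). \tag{5}$$

Each term is the entropy of a linear combination of exogenous variables.

We may set some coefficients and some exogenous variables to zero, provided that these four combinations stay nonzero and $\rho(|\mathbf B|)<1$. Indeed, suppose that (5) is negative in such a degenerate model. By **Lemma 16**, it stays negative when the missing exogenous variables are restored at a small scale and $\mathbf B$ varies in a small neighborhood. This neighborhood contains an open set of coefficients with the required signs.

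Multiplying $x_k$ and $e_k$ by a nonzero constant preserves the margins, $\rho(|\mathbf B|)$ and the noise classes. So the small scales can be undone afterwards. For the same reason, the edges of any chosen subtree may be assumed positive.

We will use independent variables $u,v$ and a number $g$ such that

$$0<|g|<1,\qquad\delta:=h(u/g+v)-h(u+v)<0. \tag{6}$$

For negative $g$, they can be log-concave. Let $-u$ and $v$ be standard exponential. At $g=-1$ the two entropies in (6) are those of a Gamma(2) law and a Laplace law. These are $1+\gamma_E$ and $1+\log2$, where $\gamma_E$ is Euler's constant. Since $\gamma_E<0.58<\log2$, **Lemma 16** gives (6) for $g$ slightly above $-1$.

For $g=1/2$, let $u=\beta+\varepsilon N$ and $v=2(\beta'+\varepsilon N')$. Here $\beta,\beta'$ are fair bits and $N,N'$ are standard Gaussian, all independent. For any finite-valued $Z$ independent of $N$, we have $h(Z+\varepsilon N)=H(Z)+h(\varepsilon N)+o(1)$ as $\varepsilon\to0$. Hence

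$$\delta\to\tfrac32\log2-2\log2+\tfrac12\log\tfrac85=\tfrac12\log\tfrac45<0.$$

In the three conditions below, all coefficients and exogenous variables that are not mentioned are zero.

**Condition 1: a feed-forward loop from $a$ to $j$.** One of its paths has an interior node $i$. Give the edges of that path coefficient 1. Let the coefficients of the other path have product $c>-1$, so that $c>0$ for a coherent loop and $c<0$ for an incoherent one. Keep only $e_a$ and $e_i$. Then $x_i=e_i+e_a$ and $x_j=e_i+(1+c)e_a$, and (5) becomes

$$\Delta_{ij}=h(e_i+e_a)-h\Big(\frac{e_i}{1+c}+e_a\Big).$$

For an incoherent loop, let $c\downarrow-1$. The last entropy is at least $h(e_i)-\log(1+c)$, so the margin becomes negative for any noise laws. For a coherent loop, take $c=1$, $e_i=2u$ and $e_a=v$, using (6) with $g=1/2$. Then $\Delta_{ij}=\delta$.

**Condition 2: a cycle of length $\ell\ge3$, or a 2-cycle with an incoming edge.** Choose (6) so that $g$ has the sign of the cycle. Let $e_1$ be Gaussian and $e_2=u$.

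For the long cycle, set $x_1=gx_\ell+e_1$, $x_k=x_{k-1}+e_k$ for $2\le k\le\ell$, and $e_3=v$. For the 2-cycle, set $x_1=gx_2+x_3+e_1$, $x_2=x_1+e_2$ and $x_3=e_3=gv$. In both cases

$$(1-g)x_1=e_1+gu+gv,\qquad(1-g)x_2=e_1+u+gv.$$

The two entropies in (5) that are conditioned on $e_2$ cancel. So $\Delta_{12}=h(u+gv)-h(gu+gv)=\delta$.

**Condition 3: a 2-cycle with an outgoing edge.** Choose $g$ as before. Set $x_1=gx_2+e_1$, $x_2=x_1+e_2$ and $x_3=x_2$, with $e_1=u$ and $e_2=v$. Then $(1-g)x_1=u+gv$ and $(1-g)x_3=u+v$, so

$$\Delta_{13}=h(v)+h(u+gv)-h(gv)-h(u+v)=\delta.$$

Thus an incoherent feed-forward loop defeats the rule for all noise laws. A negative cycle, other than an isolated 2-cycle, defeats it for some log-concave laws. Every remaining subgraph excluded in (c) defeats it for some laws. ∎

**Proof of Theorem 13.** Suppose that there is no incoherent loop. By **Lemma 2**, all paths from $k$ to $l$ have a common sign $s(k,l)$. By induction along a topological order, $x_l$ is monotone in $e_k$ and in $\xi_k$, in the direction $s(k,l)$.

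Fix $i$ and a descendant $j\ne i$, and put $y=s(i,j)x_j$. Let $y^c$ be the value of $y$ when the equation for $x_i$ is replaced by $x_i=c$. The same induction gives $y^0\le y^1$. The triple $(z_i,y^0,y^1)$ is independent of $e_i$, and $y=y^{x_i}$. Thus $y$ is nondecreasing in $e_i$, and $(e_i,y)$ is totally positive.

Both $z_i$ and $y^c$ are monotone in each of their independent inputs. An input that they share belongs to an ancestor $k$ of $i$. Both move with it in the direction $s(k,i)$, because $s(k,j)=s(k,i)s(i,j)$. Harris's (1960) inequality says that two bounded nondecreasing functions of independent variables have nonnegative covariance. After reversing inputs where necessary, it gives $\operatorname{Cov}(z_i,y^c)\ge0$.

Suppose that $x_i=e_i\vee z_i$. Given $x_i=0$, the variable $e_i$ is constant. Given $x_i=1$, whenever both values of $e_i$ are possible,

$$E[y\mid x_i=1,e_i=1]=E\,y^1\le E[y^1\mid z_i=1]=E[y\mid x_i=1,e_i=0].$$

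Since $y$ is two-valued, this is hypothesis 2 of **Theorem 6**. For an AND gate we use $E[y^0\mid z_i=0]\le E\,y^0$ in the same way. Hence $I(x_j;e_i)\le I(x_i;e_i)$. Also $I(x_i;e_i)>0$, because neither $x_i$ nor $e_i$ is constant. We finish as in **Theorem 8**.

Conversely, take an incoherent loop from $a$ to $j$, with paths $P$ and $P'$ and an interior node $i$ on $P$. Complementing a node exchanges OR with AND and reverses the signs of its edges. So we may assume that the last edge of $P'$ is the only negative edge of the loop.

Use OR gates. Let $z_a=0$, and at each interior node $k$ let $z_k$ copy the predecessor. Let $z_j=1$ exactly when the predecessor of $j$ on $P$ is 1 and its predecessor on $P'$ is 0. Let $e_a$ be fair, let $P(e_i=1)=1/8$, and set the other exogenous variables to zero.

Then $x_i=e_i\vee e_a$ and $x_j=e_i\wedge\neg e_a$. Since $P(x_j=1)=1/16$, we have $H(x_j)>\frac14\log2$. Therefore

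$$I(x_i;e_i)+I(x_j;e_j)\le\tfrac18\log2<H(x_j)-\tfrac18\log2=I(x_j;e_i),$$

so $\Delta_{ij}<0$. By continuity this persists after a small perturbation that makes all variables nonconstant and all $p_k$ strictly monotone. ∎

**Proof of Theorem 14.** Number the nodes topologically. Put $C_{jk}=I(x_j;e_k)$, $S_j=H(x_1,\dots,x_j)$ and $\eta_j=S_j-S_{j-1}$, with $S_0=0$. Since $e_j$ is independent of $x_{<j}$, and together they determine $x_j$,

$$\eta_j=I(e_j;x_{\le j})\le C_{jj}+H(x_{<j}\mid x_j)=C_{jj}+S_{j-1}-I(x_j;x_{<j}).$$

For $k>j$ we have $C_{jk}=0$. For $k<j$, data processing through $x_{<j}$ gives $C_{jk}\le I(x_j;x_{<j})$. Data processing through $x_{\le k}$ gives $C_{jk}\le\eta_k$.

Let $o_j=C_{jk}$ if $\pi$ gives $e_k$ to $x_j$ with $k\ne j$, and let $o_j=0$ if $\pi(j)=j$. Then

$$\eta_j+o_j\le C_{jj}+S_{j-1}. \tag{7}$$

So $T_j=S_j+\sum_{k\le j}o_k$ satisfies $T_j\le2T_{j-1}+C_{jj}$. Hence $T_j\le2^{j-1}\sum_{k\le j}C_{kk}$.

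We claim that $o_{n-1}+o_n\le S_{n-2}+C_{n-1,n-1}$. If $x_n$ receives $e_{n-1}$, then $o_n\le\eta_{n-1}$ and (7) applies. Otherwise the nonzero terms among $o_{n-1}$ and $o_n$ are bounded by values $\eta_k$ with distinct indices $k\le n-2$, and the claim follows again. Thus

$$\sum_jo_j\le T_{n-2}+C_{n-1,n-1}\le2^{n-3}\sum_kC_{kk}.$$

The fixed points of $\pi$ add at most $\sum_kC_{kk}$, which proves the bound.

For equality, let $x_1=e_1$ be a fair bit. For $2\le j<n$, let $e_j$ be a uniform string of $2^{j-2}$ bits and $x_j=e_j\oplus(x_1,\dots,x_{j-1})$. Finally let $x_n=x_{n-1}\oplus(x_1,\dots,x_{n-2})$, which equals $e_{n-1}$. Then $C_{11}=\log2$, the other diagonal entries vanish, and $C_{n,n-1}=2^{n-3}\log2$. The transposition of $n-1$ and $n$ attains the bound. ∎

**Proof of Theorem 15.** The variable $x_j$ is a function of $MB_j$ and $e_j$. Therefore, for every $i$,

$$K_{ji}\le H(q_j(x_j)\mid MB_j)=K_{jj}.$$

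Let $i$ be the first index moved by $\pi$ in a topological order, and let $j=\pi(i)$. Then $i$ is neither $j$ nor a child of $j$. The variables $(\mathbf x,e_i)$ form a Bayesian network on the DAG with the added edge $e_i\to x_i$. In this network the Markov blanket of $x_j$ is still $MB_j$. So $K_{ji}=0$, and $\pi$ loses $K_{jj}\ge\gamma$ at $x_j$ while gaining nothing elsewhere. ∎
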